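\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hh}{\mathbf{H}}
\newcommand{\Ii}{\mathbf{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\bw}{\gamma_{\mathrm R}}
\newcommand{\glin}{\gamma_{\mathrm{lin}}}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Bandwidth Cost of Locally Repairable Convertible Codes with Prescribed Local Groups: Insufficiency of Linear Codes and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
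\maketitle

\begin{abstract}
Convertible codes let a storage system change its erasure code without reading all of its data. For Locally Repairable Codes (LRCs) whose local groups survive the conversion, entropy bounds that assume no linearity are met by linear codes over a wide range of parameters. We show that this can fail when the conversion changes the local groups.

We consider merges of systematic optimal-distance LRCs in which the initial and final partitions of the information nodes into local groups are prescribed, and the codes are otherwise free. First, for an absolute constant $c_0>0$, we give infinitely many such problems, of initial dimension $k$, in which a nonlinear binary code needs a factor $k^{c_0}$ less bandwidth than every linear code, over any finite field and with any sub-packetization. Second, we prove that it is undecidable whether the optimal bandwidth of such a problem equals a given rational number, both for linear and for arbitrary codes. In particular, Shannon-type inequalities do not always determine the optimum. Both results hold for every fixed number $\lambda\ge2$ of merged codewords and every fixed number of final global parities, with one local parity per final group. The other parameters grow with the instance.
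\end{abstract}

\section{Introduction}

A \emph{locally repairable code} (LRC)~\cite{gopalan} divides its information nodes into local groups. Each group has its own parities, which handle most failures, and a set of global parities handles the rest. The best parameters for a system change as its disks age~\cite{kadekodi}. \emph{Convertible codes}~\cite{mr22} are pairs of codes designed to make such a change cheaper than re-encoding. Their \emph{bandwidth cost} is the amount of data moved during the change.

Chopra, Singhvi and Rashmi~\cite{csr} studied merges of optimal-distance LRCs that keep the local groups. They derived lower bounds from Shannon-type inequalities, without assuming linearity. The linear codes of~\cite{mr23lrc} meet these bounds when the number of final global parities is at most the locality. Shi and Fang~\cite{shifang} obtained a similar result for splits, and merges of MDS codes behave in the same way~\cite{mr23bw}. In all these cases, elementary entropy inequalities give the optimum and linear codes attain it. The authors of~\cite{csr} ask for the corresponding theory when the conversion changes the locality.

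In this work, we show that no theory of this form covers all such conversions. We keep the codes and the download model of~\cite{csr}. We take as input a \emph{layout}, which specifies the parameters and says which information nodes form each local group before and after the conversion. This models a system whose groups are dictated by data placement. We prove the following.

\begin{enumerate}[(i)]
\item \emph{Linear codes are polynomially suboptimal} (Theorem~\ref{thm:gap}). For infinitely many layouts, a nonlinear binary code needs a factor $k^{c_0}$ less bandwidth than every linear code. Here $k$ is the initial dimension and $c_0>0$ is an absolute constant. The nonlinear code has exactly optimal distance and makes no errors.
\item \emph{The optimal bandwidth is undecidable} (Theorem~\ref{thm:undec}). No algorithm decides whether the optimum of a layout equals a given rational number, with or without the restriction to linear codes. This follows from a reduction that encodes any connected matroid in a layout (Theorem~\ref{thm:matroid}).
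\end{enumerate}

To our knowledge, these are the first results of either kind for conversion bandwidth. They concern specially built layouts, with one local parity per final group and with large initial groups. They make no claim about the problem in which the designer also chooses the groups.

The proofs use both levels of an LRC. In our layouts the initial global parities have slightly too little room to hold all the new local parities. The data read inside the local groups must therefore reveal some relations among the new parities. For a linear code, these relations form an arrangement of subspaces, one for each final group. The layout charges for the dimensions of chosen sums of these subspaces, and it imposes a penalty when other chosen sums fail to span. Minimizing bandwidth thus becomes a representation problem for matroids.

\textbf{Outline of the paper:} Section~\ref{sec:back} gives the model and the results that we cite. Section~\ref{sec:ineq} proves entropy inequalities for conversions that regroup nodes. Section~\ref{sec:layout} builds the layouts and bounds their cost from below, and Section~\ref{sec:codes} constructs matching codes. Section~\ref{sec:main} proves the three theorems, and Section~\ref{sec:concl} concludes.

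\section{Background and Notation}\label{sec:back}

We write $[a]=\{1,\dots,a\}$, and $X_A$ for the family $(X_j)_{j\in A}$. For subspaces $S_a$, we write $S_A=\sum_{a\in A}S_a$. Every node stores $\alpha$ symbols of $\F_q$. Entropies are measured in units of one node, that is, $\alpha\log q$.

\subsection{Locally Repairable Codes}

\begin{definition}[\cite{mr23lrc,csr}]
A \emph{$(k,g,r,\ell)$-LRC} is a systematic code whose $k$ information nodes are partitioned into groups of size $r$. Each group has $\ell$ local parity nodes, which are functions of the group and form an MDS code with it. There are also $g$ global parity nodes. The code is \emph{optimal-distance} if it corrects any $g+\ell$ erasures.
\end{definition}

\begin{proposition}[{\cite[Propositions 2 and 3]{csr}}]\label{prop:lrc}
In an optimal-distance LRC, each global parity depends on every information node. Suppose that the data are uniform, and fix all information nodes outside one group. Then any $r$ nodes chosen from that group, its local parities and the global parities are independent and uniform.
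\end{proposition}

\subsection{Convertible Codes with Prescribed Local Groups}

Throughout, the integers $\lambda\ge2$ and $g^F\ge0$ are fixed. We drop the superscript $I$ from the initial parameters.

\begin{definition}
A \emph{layout} $\cL$ consists of parameters $(k,g,r,\ell;\lambda k,g^F,r^F,\ell^F)$ and two partitions of $[k]$: one into \emph{initial groups} of size $r$, and one into \emph{final groups} of size $r^F$.

A \emph{locally repairable convertible code} (LRCC) for $\cL$ merges $\lambda$ codewords of an optimal-distance $(k,g,r,\ell)$-LRC, whose local groups are the initial groups, into one codeword of an optimal-distance $(\lambda k,g^F,r^F,\ell^F)$-LRC. The local groups of the latter are the final groups of the $\lambda$ codewords. The information nodes stay unchanged. A coordinator downloads from each node a fixed number of symbols, which are a function of that node's content, and computes the new parity nodes from them.
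\end{definition}

The \emph{read bandwidth cost} $\bw$ is the total number of symbols downloaded. An LRCC is \emph{linear} if both encoders and all downloads are $\F_q$-linear. Define
\[
\gamma(\cL)=\inf\frac{\bw}{\lambda\alpha},
\]
where the infimum is over all $q$, all $\alpha$ and all LRCCs for $\cL$. Define $\glin(\cL)$ in the same way over linear LRCCs.

\begin{remark}\label{rem:stable}
All our layouts have $\ell^F=1$ and $r<r^F<k$. An initial parity depends on exactly $r$ or $k$ information nodes, and a final parity on exactly $r^F$ or $\lambda k$. Hence every final parity is new. Every LRCC for such a layout therefore has the same unchanged nodes, so stability is automatic, and writes the same $\lambda k/r^F+g^F$ nodes.
\end{remark}

\subsection{Polymatroids}

A \emph{polymatroid} on a finite set $E$ is a monotone submodular function $f$ on its subsets with $f(\emptyset)=0$. We write $f(A\mid B)=f(A\cup B)-f(B)$. A polymatroid is \emph{linear over $\F$} if $f(A)$ is a fixed positive multiple of $\dim S_A$ for some subspaces $S_a$ over $\F$.

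A polymatroid is \emph{almost multilinear} if it is a limit of linear polymatroids. Finite fields suffice here, since any subspace arrangement specializes to one over a finite field with the same dimensions. A polymatroid is \emph{almost entropic} if it is a limit of joint entropy functions. The almost entropic polymatroids form a closed convex cone, so they include conditional entropy functions.

We identify a matroid with its rank function $\rho$ and use the terminology of~\cite{oxley}. The dual rank function is $\rho^*(A)=|A|+\rho(E\setminus A)-\rho(E)$. We cite three results.

\begin{proposition}[{\cite[Section 6]{bkl}}]\label{prop:bkl}
There is a homogeneous linear inequality with rational coefficients that holds for all polymatroids on seven elements that are linear in odd characteristic, and fails for the Fano matroid. There is another that holds in characteristic $2$ and fails for the non-Fano matroid.
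\end{proposition}

\begin{proposition}[{\cite[Theorem 1]{mc}}]\label{prop:tight}
If $h$ is almost entropic, then so is $A\mapsto h(A)-\sum_{a\in A}h(a\mid E\setminus a)$.
\end{proposition}

\begin{proposition}[\cite{ky,yashfe}]\label{prop:undec}
No algorithm halts on every matroid, accepts those that are almost multilinear, and rejects those that are not almost entropic.
\end{proposition}

Proposition~\ref{prop:undec} is the form of undecidability given by the reduction in these two papers. Let $w$ be a word in a finitely presented sofic group with undecidable word problem. The proof of \cite[Theorem 9.10]{ky} computes from $w$ finitely many partial Dowling geometries, one of which is almost multilinear if $w\ne1$. By \cite[Sections 5--7]{yashfe}, none of them is almost entropic if $w=1$. Only Theorem~\ref{thm:undec} uses this proposition.

\subsection{Related Work}

The entropy method of~\cite{csr,shifang} comes from the study of MDS splits in~\cite{scr}. Wang and Hu~\cite{wanghu} settled the remaining range of that problem for stable linear conversions. Bandwidth bounds for general linear codes appear in~\cite{universal}, and bounds for merges of possibly nonlinear codes in~\cite{gct}. The access cost of LRC conversion was studied by Kong~\cite{kong}. Our global parities use the piggybacking framework of~\cite{piggy}.

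Our theorems have analogues in network coding, and we borrow ideas from them. Dougherty, Freiling and Zeger~\cite{dfz} combined the Fano and non-Fano matroids to defeat linear codes over every field. They also used modular arithmetic on an alphabet of even size in place of odd characteristic. Blasiak, Kleinberg and Lubetzky~\cite{bkl} amplified such a gap to a polynomial one by taking products. Li~\cite{li} proved that network coding is undecidable.

Those proofs use many receivers to impose many constraints. A conversion has one receiver, the designer chooses the stored parities, and both codes must have exactly optimal distance. The reduction and the code constructions below deal with these differences.

\section{Information-Theoretic Inequalities for Regrouping}\label{sec:ineq}

Fix a layout with $\ell^F=1$ and $r<r^F<k$, and an LRCC for it. Choose an initial codeword from which the fewest symbols are read. Let its information nodes $X_j$, $j\in[k]$, be independent and uniform, and set the data of the other codewords to zero. We measure downloads in units of $\alpha$ symbols and use the following notation.

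\begin{enumerate}[(i)]
\item $V_j$ is the download from information node $j$. Its size is $\beta_j$, and $\beta(Z)=\sum_{j\in Z}\beta_j$.
\item For an initial group $\tau$, $L_\tau$ denotes its local parities and $W_\tau$ the download from them, of size $w_\tau$. Put $R_\tau=(V_\tau,W_\tau)$ and $\gamma_\tau=w_\tau+\beta(\tau)$. Let $R$ be the family of all $R_\tau$.
\item $U_i$ is the download from the $i$-th global parity. Put $U=U_{[g]}$ and $u=\sum_i\Hh(U_i)\le g$.
\item $\cV$ is the set of the $n=k/r^F$ final groups, $Y_x$ is the local parity of $x\in\cV$, and $Y=Y_{\cV}$.
\end{enumerate}
Then
\begin{equation}\label{eq:basic}
\frac{\bw}{\lambda\alpha}\ge u+\sum_\tau\gamma_\tau,\qquad \Hh(Y\mid R,U)=0 .
\end{equation}
Each $Y_x$ is a bijective function of any one node of $x$ when the others are fixed. In particular, the $Y_x$ are independent and uniform. For $A\subseteq\cV$, define
\[
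T(A)=\Ii(Y_A;R\mid Y_{\cV\setminus A})=|A|-\Hh(Y_A\mid Y_{\cV\setminus A},R).
\]

\begin{lemma}\label{lem:T}
$T$ is a polymatroid with $T(x)\le1$. If the LRCC is linear, then $T$ is linear over $\F_q$.
\end{lemma}
\begin{IEEEproof}
We have $T(A)=|A|-\Hh(Y\mid R)+\Hh(Y_{\cV\setminus A}\mid R)$. This is submodular, and it is monotone because $\Hh(Y_x)\le1$. In the linear case, let $\mathcal N\subseteq(\F_q^\alpha)^{\cV}$ be the space of values of $Y$ on data with $R=0$. Then $\alpha T(A)=\alpha|A|-\dim(\mathcal N\cap(\F_q^\alpha)^A)$, which is the dimension of the image of $(\F_q^\alpha)^A$ in $(\F_q^\alpha)^{\cV}/\mathcal N$.
\end{IEEEproof}

The next lemma bounds the cost of one initial group in terms of $T$.

\begin{lemma}\label{lem:group}
Let $\Gamma$ be the set of final groups that meet an initial group $\tau$, and suppose that each meets it in at least $m\ge2$ nodes. Let $Z_1,\dots,Z_J$ be disjoint $\ell$-subsets of $\tau$, where $0\le J\le m-2$. Suppose that $Z_i$ lies in the union of the final groups in $A_i\subseteq\Gamma$. Then
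\[
\gamma_\tau\ge T(\Gamma)+\frac12\sum_{i=1}^J\bigl(T(\Gamma)-T(A_i)\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Put $v=\beta(\tau)$. For $A\subseteq\Gamma$, let $Z(A)$ contain, for each $x\in A$, one node of $\tau\cap x$ with the smallest download. Then $\beta(Z(A))\le v/m$. Given all information nodes outside $Z(A)$, the parities $Y_A$ are uniform, and the parities $Y_{\cV\setminus A}$ are known. So is all of $R$ except $W_\tau$ and $V_{Z(A)}$. Taking $A=\Gamma$ gives
\begin{equation}\label{eq:g1}
T(\Gamma)\le w_\tau+v/m .
\end{equation}

Now fix $i$ and put $A=\Gamma\setminus A_i$. Let $R'$ be $R$ with $W_\tau$ and $V_{Z_i}$ removed. Both $R'$ and $Y_{\cV\setminus A_i}$ are functions of $X_{[k]\setminus Z_i}$. Since $|Z_i|=\ell$ and the local code is MDS, $L_\tau$ is independent of $X_{[k]\setminus Z_i}$. Hence
\begin{align*}
\Hh(Y_A\mid Y_{\cV\setminus\Gamma},R)&\ge\Hh(Y_A\mid Y_{\cV\setminus\Gamma},R',L_\tau)-\beta(Z_i)\\
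&=\Hh(Y_A\mid Y_{\cV\setminus\Gamma},R')-\beta(Z_i)\\
&\ge|A|-\beta(Z(A))-\beta(Z_i).
\end{align*}
The left side equals $|A|-(T(\Gamma)-T(A_i))$. Summing over $i$ gives
\[
\sum_i\bigl(T(\Gamma)-T(A_i)\bigr)\le v+Jv/m\le2v(1-1/m).
\]
By \eqref{eq:g1}, $\gamma_\tau=w_\tau+v\ge T(\Gamma)+v(1-1/m)$, and the claim follows.
\end{IEEEproof}

Optimal distance limits what the global parities can reveal about $Y$.

\begin{lemma}\label{lem:global}
Suppose that $g>r$ and that $\tau$ is contained in one final group $y$. Then
\[
\gamma_\tau-T(y)\ge n-1-(g-r)-T(\cV)+\frac{g-u}{g}.
\]
\end{lemma}
\begin{IEEEproof}
Write $X'=X_{[k]\setminus\tau}$. Apply Proposition~\ref{prop:lrc} to the $r$ global parities with the largest $\Hh(U_i)$. This gives $\Hh(U\mid X')\ge ru/g$. The pair $(R,Y_{\cV\setminus y})$ is a function of $(R_\tau,X')$, so
\[
\Hh(Y_y,R_\tau\mid X')\le\gamma_\tau+\Hh(Y_y\mid R,Y_{\cV\setminus y})=\gamma_\tau+1-T(y).
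\]
Using \eqref{eq:basic}, we obtain
\begin{align*}
n-T(\cV)=\Hh(Y\mid R)&=\Hh(U\mid R)-\Hh(U\mid Y,R)\\
&\le u-\Hh(U\mid Y_y,R_\tau,X')\\
&\le(1-r/g)u+\gamma_\tau+1-T(y).
\end{align*}
Finally, $(1-r/g)u=(g-r)-(1-r/g)(g-u)\le(g-r)-(g-u)/g$.
\end{IEEEproof}

\section{Layouts That Encode Polymatroids}\label{sec:layout}

\subsection{The Layouts}

Fix positive integers $t,b,M,C$ and an integer $\Delta\ge0$, with
\[
C\ge12b,\qquad C>g^F,\qquad C\ge\Delta .
\]
A \emph{template} $(E,\cF,\cB)$ consists of a finite set $E$, a list $\cF$ of nonempty subsets of $E$, and a list $\cB$ of $b$ subsets of size $t$. Lists may have repeated entries, which are treated as distinct. The layout has $C$ \emph{blocks}, each built from a template.

\emph{Final groups.} A block has a \emph{point} $(i,a)$ for each $i\in[M]$ and $a\in E$, a \emph{sum} $(i,F)$ for each $i\in[M]$ and $F\in\cF$, and a \emph{hub} $y_B$ for each $B\in\cB$. We draw an \emph{arc} $(i,a)\to(i,F)$ whenever $a\in F$. We also draw an arc $x\to y_B$ from every other final group $x$ of the block to every hub $y_B$.

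Let $n$ be the number of final groups in all blocks. Then $n\ge2C$ and $n\ge12Mb$. Put
\begin{gather*}
K=48tn^2,\quad m=K+2,\quad \ell=tm,\quad r=K\ell,\quad D=8nr,\\
r^F=Dr,\quad k=nDr,\quad \ell^F=1,\quad g=r+n-C-1+\Delta .
\end{gather*}
Note that $g^F<r<g<r+\ell$.

\emph{Initial groups.} Each initial group has one final group as its \emph{host}, and possibly other final groups as \emph{guests}. It has $m$ nodes in each guest and all its remaining nodes in the host. There are three kinds.
\begin{enumerate}[(i)]
\item For each arc $x\to y$, there are $r$ \emph{arc groups}, with host $y$ and the single guest $x$.
\item For each hub $y_B$, there are $D/2$ \emph{basis groups}, with host $y_B$ and guests $(i,a)$ for $i\in[M]$ and $a\in B$.
\item Each final group is filled to size $Dr$ with \emph{plain groups}, which it hosts and which have no guests.
\end{enumerate}

To see that (iii) is possible, consider a final group $y$. Let $o_y$ count the nodes that its hosted groups place in guests, and let $i_y$ count the nodes that it receives as a guest. Both are multiples of $r$, and both are at most $nr\ell+(D/2)n\ell\le Dn\ell$. The number of initial groups hosted by $y$ must be $d_y=D+(o_y-i_y)/r$. This is an integer, and
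\begin{equation}\label{eq:d}
|d_y-D|\le\frac{D}{48tn}.
\end{equation}
At most $nr+D/2=5D/8$ of these groups are of the first two kinds. Thus every final group hosts at least $D/4$ plain groups.

For a block $c$, an index $i\in[M]$ and a polymatroid $f$ on the set $E$ of that block, define
\[
\Psi_{c,i}(f)=\sum_{a\in E}d_{(i,a)}f(a)+\sum_{F\in\cF}d_{(i,F)}f(F)+\frac D4\sum_{B\in\cB}|1-f(B)|.
\]
Let $\gamma_*=g+\sum_yd_y$, where the sum is over the hubs of all blocks.

\subsection{Bandwidth Analysis}

\begin{lemma}\label{lem:lower}
Consider any LRCC for this layout. Let $f_{c,i}(A)=T(\{i\}\times A)$ for $A\subseteq E$, using the points of block $c$. Then
\[
\frac{\bw}{\lambda\alpha}\ge\gamma_*+\sum_{c,i}\Psi_{c,i}(f_{c,i})-3DMb\Delta .
\]
\end{lemma}
\begin{IEEEproof}
Let $\theta_c$ be the value of $T$ on all final groups of block $c$. Let $\delta_c$ be the sum of $T(x\mid y)$ over the arcs $x\to y$ of that block. We apply Lemma~\ref{lem:group} to each kind of initial group.

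An arc group has $K-1$ disjoint $\ell$-sets in its host, so $\gamma_\tau\ge T(y)+\frac K2T(x\mid y)$. In a basis group, the nodes in the guests $\{i\}\times B$ form an $\ell$-set for each $i$. Hence
\[
\gamma_\tau\ge T(y_B)+\frac12\sum_i\bigl(T(y_B)-f_{c,i}(B)\bigr).
\]
A plain group has $\gamma_\tau\ge T(y)$. Since $T(\cV)\le\sum_c\theta_c$, Lemma~\ref{lem:global} shows that it also satisfies
\[
\gamma_\tau-T(y)\ge\sum_c(1-\theta_c)-\Delta+\frac{g-u}{g}.
\]
There are at least $nD/4\ge\Omega:=3DMb$ plain groups. We use the last bound for $\Omega$ of them and $\gamma_\tau\ge T(y)$ for the rest. As $\Omega\ge g$, \eqref{eq:basic} gives $\bw/(\lambda\alpha)\ge g-\Omega\Delta+\sum_c\Sigma_c$, where
\[
\Sigma_c=\sum_{y\text{ in block }c}d_yT(y)+\frac D4\sum_{B,i}\bigl(T(y_B)-f_{c,i}(B)\bigr)+\frac{rK}2\delta_c+\Omega(1-\theta_c).
\]

Fix a block and drop its index. By submodularity along the arcs, $\theta\le T(y_B)+\delta$ for each hub, and $f_i(F)\le T((i,F))+\delta$ for each sum. Put $\varepsilon=1-\theta+\delta$. Then $\varepsilon\ge1-T(y_B)\ge0$ and $f_i(B)\le\theta\le1+\delta$. Therefore
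\[
T(y_B)-f_i(B)\ge|1-f_i(B)|-\varepsilon-2\delta .
\]
Using $d_y\le2D$ and $1-\theta=\varepsilon-\delta$, we find
\begin{align*}
\Sigma\ge{}&\sum_Bd_{y_B}+\sum_i\Psi_i(f_i)+\Bigl(\Omega-2Db-\frac{DMb}4\Bigr)\varepsilon\\
&+\Bigl(\frac{rK}2-2Dn-\frac{DMb}2-\Omega\Bigr)\delta .
\end{align*}
Both brackets are nonnegative, because $rK/2=3tnD$ and $n\ge12Mb$. Summing over the blocks proves the lemma.
\end{IEEEproof}

\section{Code Constructions}\label{sec:codes}

We first build linear codes whose nodes lie in $\F^s$, for a finite field $\F$. Each choice below needs finitely many nonzero polynomials to be nonzero at one point. Their number and degrees depend only on the layout and on $s$. Such a \emph{generic} choice exists once $\F$ is replaced by a large enough finite extension, which we always assume.

\subsection{Local and Global Parities}

\begin{lemma}\label{lem:local}
Let $\tau$ be an initial group, and let $S$ be an $\F$-space whose dimension is at most $s$ and divisible by $\ell$. Let a linear map $\psi_x:\F^s\to S$ be given for the host and for each guest. Suppose that the host's map is onto, and that the images for any $p\le t$ guests span dimension at least $ps/t$.

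Then $\tau$ has a linear MDS code with $\ell$ parities such that the first $(\dim S)/\ell$ symbols of the parities, taken together, are the coordinates of $\sum_x\psi_x\bigl(\sum_{j\in\tau\cap x}X_j\bigr)$ in a basis of $S$.
\end{lemma}
\begin{IEEEproof}
Choose the $\dim S$ coordinate functionals generically, and let all other parity symbols be generic linear forms in $X_\tau$. We must show that, for any $i\le\ell$ parities and any $i$ information nodes, the corresponding $is\times is$ matrix is invertible.

The $i$ nodes either include a node of the host or meet at least $\lceil i/m\rceil$ guests. Since $\ell=tm$, in both cases their maps have images spanning dimension at least $(i/\ell)\dim S$. The $(i/\ell)\dim S$ functionals assigned to the chosen parities can be made independent on this span. The unconstrained rows can then complete them to an invertible matrix. So each determinant is a nonzero polynomial.
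\end{IEEEproof}

A matrix over $\F$ acts on a column $X$ of nodes by taking scalar combinations of the nodes.

\begin{lemma}\label{lem:base}
Give each initial group any linear MDS code with $\ell$ parities, and give each final group the sum of its nodes as its parity. Let $\zeta\in\F^k$ have no zero entry. There are matrices $P\in\F^{r\times k}$ with first row $\zeta$, $A\in\F^{g\times r}$ of rank $r$, and $A_1,\dots,A_\lambda\in\F^{g^F\times r}$ with the following properties.
\begin{enumerate}[(i)]
\item The global parities $APX$ make the initial code optimal-distance.
\item The global parities $\sum_lA_lPX^{(l)}$ make the final code optimal-distance, where $X^{(l)}$ is the data of the $l$-th codeword.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose all free entries generically. Correctability of a pattern is the nonvanishing of some minor, so it suffices to correct each pattern by some choice of the entries.

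Consider at most $g+\ell$ erasures in the initial code. Call a group \emph{heavy} if it has $\ell+e_\tau$ erasures with $e_\tau>0$, counting its local parities. Let $e$ be the sum of these $e_\tau$. If $e=0$, local decoding suffices. Otherwise at least $e$ global parities survive. Mark $e_\tau$ erased information nodes in each heavy group. Once the marked nodes are known, local decoding recovers everything.

If $e\le r-1$, choose $e$ of the free rows of $P$, and then $A$, so that $e$ surviving global parities equal the marked nodes. If $e\ge r$, there is only one heavy group, since two would give $e\le g-\ell<r$. Then $e=r$. Choose $P$ to be invertible on that group, and choose $r$ surviving rows of $A$ to be independent.

In the final code, the same count gives $e\le g^F\le r-1$. The first choice applies, with the matrices $A_l$ selecting the codeword of each marked node.
\end{IEEEproof}

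We now use the $g-r$ spare dimensions of the global parities. Suppose that each node stores a sequence of \emph{layers} in $\F^s$. Call a code \emph{triangular} over a linear base code if each layer of each parity is the base parity of that layer plus a function of earlier layers. For a local parity, this function must involve only its own group. Decoding layer by layer shows that a triangular code corrects every pattern that the base code corrects, both globally and within each group.

A \emph{stripe} is a run of $N$ consecutive layers. Matrices over $\F$ act on a stripe layer by layer.

\begin{lemma}\label{lem:piggy}
Suppose that the local parities of a stripe are triangular over the local codes in Lemma~\ref{lem:base}. Let $\Phi$ be any map from the data $X$ of one stripe of a codeword to $(\F^{sN})^{g-r}$.

For every $Q$, there is an optimal-distance initial code on $Q$ stripes, with these local parities in each stripe, whose global parities determine $PX$ and $\Phi(X)$ for every stripe but the last. It is linear if the local parities and $\Phi$ are linear.
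\end{lemma}
\begin{IEEEproof}
Complete $A$ to an invertible matrix $[A\ A']$. In stripe $p$, store the global parities $APX^{[p]}+A'\Phi(X^{[p-1]})$, omitting the second term when $p=1$. This code is triangular over the code of Lemma~\ref{lem:base}. Inverting $[A\ A']$ gives both terms.
\end{IEEEproof}

In all our conversions, the coordinator reads the global parities in full, at cost $g$. It also reads the last stripe of every information node. This costs $k/Q$, which tends to zero as $Q$ grows.

\subsection{Linear Conversions}

A \emph{realization} of a template is a family of subspaces $S_a\subseteq\F^s$, $a\in E$, such that $\dim S_a\ge s/t$ for all $a$, and $\dim S_I\ge|I|s/t$ whenever $I\subseteq B\in\cB$. Its \emph{rank function} is $f(A)=(\dim S_A)/s$. In particular, $f(B)=1$ for $B\in\cB$.

\begin{lemma}\label{lem:upper}
Suppose that the template of each block $c$ has a realization in $\F^s$ with rank function $f_c$. Then there are LRCCs, linear over an extension of $\F$, for which $\bw/(\lambda\alpha)$ tends to $\gamma_*+\sum_{c,i}\Psi_{c,i}(f_c)$.
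\end{lemma}
\begin{IEEEproof}
Tensoring with $\F^\ell$, we may assume that all dimensions are divisible by $\ell$. In each block, choose generic $\Theta_1,\dots,\Theta_M\in\mathrm{GL}_s(\F)$ and put
\[
S_{(i,a)}=\Theta_iS_a,\qquad S_{(i,F)}=\Theta_iS_F,\qquad S_{y_B}=\F^s .
\]
Each of these spaces has dimension at least $s/t$, and $S_x\subseteq S_y$ for every arc $x\to y$. For subsets $I_i\subseteq B$, genericity gives
\[
\dim\sum_i\Theta_iS_{I_i}=\min\Bigl\{s,\sum_i\dim S_{I_i}\Bigr\}.
\]
So any $p\le t$ guests of a basis group span dimension at least $ps/t$.

Fix surjections $\varphi_x:\F^s\to S_x$. Apply Lemma~\ref{lem:local} to each initial group with host $y$, taking $S=S_y$ and $\psi_x=\varphi_x$, and download the designated symbols. These downloads cost $\sum_yd_y(\dim S_y)/s$. Together with $g$, this is the claimed value.

Use the final code of Lemma~\ref{lem:base}, so that $Y_x=\sum_{j\in x}X_j$. Adding the downloaded vectors within a block gives $\sum_x\varphi_x(Y_x)$, where $x$ ranges over that block. Let $\zeta$ take a generic constant value $\zeta_x$ on each final group $x$. The first row of $PX$ is then $\sum_x\zeta_xY_x$.

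These $C+1$ vectors form a surjective linear function of $Y$. Indeed, each block contains a hub, so this holds when $(\zeta_x)$ is the indicator of one point, and hence it holds generically. Thus $n-C-1\le g-r$ further vectors, linear in $Y$, determine $Y$. Take these as $\Phi$ in Lemma~\ref{lem:piggy}, with $N=1$. The coordinator obtains $Y$, and it computes the final global parities from the vectors $PX^{(l)}$.
\end{IEEEproof}

\section{Bandwidth Cost of LRCCs with Prescribed Local Groups}\label{sec:main}

\subsection{Matroids and Undecidability}

\begin{theorem}\label{thm:matroid}
Fix $\lambda\ge2$ and $g^F\ge0$. From a connected matroid $\sM$ with at least two elements, one can compute a layout $\cL$ with $\ell^F=1$ and a rational number $\gamma_0$ such that:
\begin{enumerate}[(i)]
\item $\gamma(\cL)\ge\gamma_0$;
\item $\glin(\cL)=\gamma_0$ if and only if $\sM$ is almost multilinear;
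\item if $\gamma(\cL)=\gamma_0$, then $\sM$ is almost entropic.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\sM$ have ground set $E$ and rank function $\rho$. We encode the dual matroid $\sM^*$. The reason is that $T$ is the dual of an entropy function, and duality does not preserve almost entropic polymatroids~\cite{kaced}. The dual is connected, and neither matroid has loops or coloops. Put $t=\rho^*(E)$, $f_0=\rho^*/t$ and $N_0=14t(|E|+1)$.

For each basis $B$ of $\sM^*$, put $2^{t+2}N_0$ copies of $B$ in $\cB$. For each such $B$ and each nonempty $I\subseteq B$, put $N_0$ copies of the closure $\cl(I)$ in $\sM^*$ in $\cF$. Use this template in every block, with $M=1$, $\Delta=0$ and $C=\max\{12b,g^F+1\}$. Write $\Psi_c=\Psi_{c,1}$ and $\gamma_0=\gamma_*+\sum_c\Psi_c(f_0)$.

We claim that every polymatroid $f$ on $E$ satisfies
\begin{equation}\label{eq:rigid}
\Psi_c(f)\ge\Psi_c(f_0)+D\|f-f_0\|_\infty .
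\end{equation}
Let $\eta$ be the largest of the nonnegative numbers
\[
f(\cl(I))-f(I),\qquad f(I)+f(B\setminus I)-f(B),\qquad|1-f(B)|,
\]
over all bases $B$ of $\sM^*$ and all $I\subseteq B$.

We first bound $\|f-f_0\|_\infty$ by $\eta$. Any two elements $a,a'$ lie in a common circuit, so there is a set $I$ such that $I\cup a$ and $I\cup a'$ are both bases. Both $f(I)+f(a)$ and $f(I)+f(a')$ lie in $[1-\eta,1+2\eta]$. Hence $|f(a)-f(a')|\le3\eta$. For $a\in B$, we have $f(a\mid B\setminus a)\ge f(a)-\eta$. So for $I\subseteq B$,
\[
\sum_{a\in I}f(a)-t\eta\le f(I)\le\sum_{a\in I}f(a).
\]
With $I=B$, this puts the average of $f(a)$ over $B$ within $2\eta$ of $1/t$. Therefore $|f(a)-1/t|\le5\eta$ for all $a$, and $|f(I)-|I|/t|\le6t\eta$ for independent $I$. Every set lies between an independent set and its closure, so $\|f-f_0\|_\infty\le7t\eta$.

Next, replace each $d_{(1,F)}$ in $\Psi_c$ by $D$ and omit the sum over points. What remains is
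\[
DN_0\sum_B\Bigl[\sum_{I\subseteq B}f(\cl(I))+2^t|1-f(B)|\Bigr],
\]
where $B$ runs over the bases. Each bracket equals $2^{t-1}$ at $f_0$. Pairing $I$ with $B\setminus I$, we can write the bracket minus $2^{t-1}$ as
\begin{align*}
&\sum_I\bigl(f(\cl(I))-f(I)\bigr)+\sum_{\{I,B\setminus I\}}\bigl(f(I)+f(B\setminus I)-f(B)\bigr)\\
&\qquad+2^{t-1}(f(B)-1)+2^t|1-f(B)|.
\end{align*}
So the remaining expression exceeds its value at $f_0$ by at least $DN_0\eta\ge(2|E|+2)D\|f-f_0\|_\infty$. By \eqref{eq:d}, the two modifications change this difference by at most $(2|E|+1)D\|f-f_0\|_\infty$. This proves \eqref{eq:rigid}.

Lemma~\ref{lem:lower} and \eqref{eq:rigid} give (i). They also show that $f_{1,1}\to f_0$ along any sequence of LRCCs whose normalized cost tends to $\gamma_0$.

\emph{Proof of (iii).} For $A\subseteq E$, let $h(A)$ be the entropy of the parities of the points $A$ of block $1$, conditioned on $R$ and on the parities of all final groups that are not points of block $1$. Then $h$ is almost entropic, and the definition of $T$ gives
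\[
h(A)=|A|+f_{1,1}(E\setminus A)-f_{1,1}(E).
\]
In the limit, this is $(1-1/t)|A|+\rho(A)/t$. As $\sM$ has no coloops, Proposition~\ref{prop:tight} shows that $\rho/t$, and hence $\rho$, is almost entropic.

\emph{Proof of (ii).} We first note that $\sM$ is almost multilinear if and only if $\sM^*$ is. Take subspaces $S_a$ that approximate a multiple of either rank function. Let $\sigma$ be their largest dimension, and choose surjections $\F^\sigma\to S_a$. The kernel of the resulting map $(\F^\sigma)^E\to S_E$ projects onto the coordinates in $A$ with dimension $\sigma|A|+\dim S_{E\setminus A}-\dim S_E$. These dimensions form a linear polymatroid that approximates a multiple of the dual.

If $\glin(\cL)=\gamma_0$, then $f_0$ is a limit of linear polymatroids by Lemma~\ref{lem:T}. Conversely, suppose that subspaces of $\F^s$ have $(\dim S_A)/s$ within $\varepsilon$ of $f_0(A)$ for all $A$. We may take $s$ large by tensoring. Add one generic subspace of dimension $\lceil\varepsilon s\rceil$ to all of them. The result is a realization whose rank function is within $3\varepsilon$ of $f_0$. Lemma~\ref{lem:upper} and the continuity of $\Psi_c$ give $\glin(\cL)\le\gamma_0$.
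\end{IEEEproof}

\begin{theorem}\label{thm:undec}
Fix $\lambda\ge2$ and $g^F\ge0$. No algorithm decides, given a layout $\cL$ with $\ell^F=1$ and a rational number $\gamma_0$, whether $\gamma(\cL)=\gamma_0$. The same holds for $\glin$.
\end{theorem}
\begin{IEEEproof}
Suppose that either algorithm exists. Given a matroid, run the algorithm on the output of Theorem~\ref{thm:matroid} for each connected component with at least two elements. Accept if equality holds for all of them.

If the matroid is almost multilinear, so are its components. Then $\gamma_0\le\gamma\le\glin=\gamma_0$ for each, and we accept. If the matroid is not almost entropic, then some such component is not almost entropic. For that component $\glin\ge\gamma>\gamma_0$, and we reject. This contradicts Proposition~\ref{prop:undec}.
\end{IEEEproof}

\begin{remark}
Consider the best lower bound that Shannon-type inequalities give from the entropy constraints on the stored and downloaded data. It is the value of a finite linear program, and so is a computable rational number. By Theorem~\ref{thm:undec}, it is strictly below $\gamma(\cL)$ for infinitely many layouts. This remains true after adding any computable finite set of valid rational linear inequalities for each layout.
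\end{remark}

\subsection{Insufficiency of Linear Codes}

Let $E_1\subseteq\Z^3$ consist of the unit vectors $e_1,e_2,e_3$, the vector $\mathbf1=(1,1,1)$, and the vectors $\bar e_i=\mathbf1-e_i$. These represent the Fano matroid in characteristic $2$, and the non-Fano matroid in every other characteristic. Call $e_1,e_2,e_3,\mathbf1$ the \emph{corners} and $\bar e_1,\bar e_2,\bar e_3$ the \emph{diagonal points}.

Every basis of the Fano matroid is called \emph{admissible}. For the non-Fano matroid, the admissible bases are the four triples of corners and the triple of diagonal points. The \emph{wrong} characteristics are the odd ones for the Fano matroid, and $2$ for the non-Fano matroid.

\begin{lemma}\label{lem:farkas}
There are $\kappa<1$ and an integer $b_1$ with $\kappa b_1\ge7/3$ such that the following holds for each of the two matroids $\rho$. There are a list $\cF_1$ of nonempty subsets of $E_1$ and a list $\cB_1$ of $b_1$ admissible bases with $\sum_{F\in\cF_1}\rho(F)/3\le\kappa b_1$, and
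\begin{equation}\label{eq:wrong}
\sum_{F\in\cF_1}f(F)\ge\sum_{B\in\cB_1}f(B)
\end{equation}
for every $f$ that is linear in a wrong characteristic.
\end{lemma}
\begin{IEEEproof}
We first show that a polymatroid $f\le\rho$ with $f(B)=3$ on all admissible bases equals $\rho$. It suffices to show that $f(B)=3$ on all bases, so only the non-Fano case needs an argument.

All singletons have $f=1$. Let $p$ be a corner and $d$ a diagonal point. The lines through $d$ are $\{p,p',d\}$ and $\{p'',p''',d\}$, where $p',p'',p'''$ are the other corners. Then $f(p\mid d)\ge f(p\mid p'',p''',d)\ge3-2=1$. Hence $f(p,d)=2$ and $f(p'\mid p,d)=0$. Every inadmissible basis contains a corner and a diagonal point, and this rule shows that it spans three corners. So it has $f=3$.

The polymatroids that satisfy the relevant inequality of Proposition~\ref{prop:bkl} form a rational polyhedral cone, which excludes $\rho$. Thus no $f$ in the cone has $f(F)\le\rho(F)$ for all $F$ and $f(B)\ge3$ for all admissible $B$. By Farkas' lemma, there are nonnegative integers $w_F,w_B$ such that $\sum w_Ff(F)\ge\sum w_Bf(B)$ on the cone, while $\sum w_F\rho(F)<3\sum w_B$. Use these as multiplicities. Repeating the lists gives a common value of $b_1$ that is as large as we wish.
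\end{IEEEproof}

For $\nu\ge1$, define the \emph{Fano template} and the \emph{non-Fano template} as follows. Put $E=E_1^\nu$, $t=3^\nu$ and $b=b_1^\nu$. Let $\cF$ and $\cB$ list all products of $\nu$ entries of $\cF_1$ and $\cB_1$, respectively. For $a\in E$, put $v_a=a_1\otimes\dots\otimes a_\nu\in\Z^t$. In the right characteristic, these vectors give a realization whose rank function $f$ satisfies
\begin{equation}\label{eq:small}
\sum_{a\in E}f(a)+\sum_{F\in\cF}f(F)\le(7/3)^\nu+\kappa^\nu b\le2\kappa^\nu b .
\end{equation}

Our nonlinear code runs the non-Fano blocks over the $2$-adic integers. Let $\F$ be a large finite field of characteristic $2$. Let $\K$ be the unramified extension of $\mathbb Q_2$ with residue field $\F$, and let $\cO$ be its ring of integers, so that $\cO/2\cO=\F$. A \emph{lattice} in a $\K$-space is the $\cO$-span of a basis.

Each local code has to remain MDS modulo $2$. The next lemma arranges this by giving each hub its own lattice.

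\begin{lemma}\label{lem:lattice}
Fix $\nu$ and $M$. For large enough $\F$, there are linear maps $\Theta_i:\K^t\otimes\K^t\to\K^{t^2}$, $i\in[M]$, with the following property. For every product $B$ of $\nu$ admissible non-Fano bases, there is a lattice $\Lambda_B$ such that, for any $t$ distinct pairs $(i,a)\in[M]\times B$, the $t^2$ vectors $\Theta_i(v_a\otimes\epsilon_w)$ form a basis of $\Lambda_B$. Here $\epsilon_w$ runs over the standard basis of $\K^t$.
\end{lemma}
\begin{IEEEproof}
Consider the groups of linear functionals $\cY_0=\cY_1=\Z^3$ and $\cY_2=\Z^3+\Z\cdot\frac12\mathbf1$. For an admissible basis $B$, define scale factors $\sigma_B(0)=\sigma_B(1)=1$. Put $\sigma_B(2)=2$ if $B$ consists of corners, and $\sigma_B(2)=1$ otherwise. Then $\sigma_B(z)\langle\eta,a\rangle$ is an integer for $\eta\in\cY_z$ and $a\in B$.

For any ordering $a_0,a_1,a_2$ of $B$, there are $\eta_z\in\cY_z$ such that the matrix $\bigl(\sigma_B(z)\langle\eta_z,a_{z'}\rangle\bigr)_{z,z'}$ is unitriangular modulo $2$.
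\begin{itemize}
\item A triple of corners is a basis of $\Z^3$. Take $\eta_0,\eta_1$ from the dual basis and $\eta_2=\frac12\mathbf1$. The rows modulo $2$ are $(1,0,0)$, $(0,1,0)$, $(1,1,1)$.
\item For the diagonal points, let $\chi_z$ be the coordinate functional that vanishes on $a_z$. Take $\eta_0=\chi_1$, $\eta_1=\chi_0$ and $\eta_2=\frac12\mathbf1-\chi_2$. The rows are $(1,0,1)$, $(0,1,1)$, $(0,0,1)$.
\end{itemize}

Let $G=(\Z/3\Z)^\nu$. For $z\in G$, put $\cY_z=\bigotimes_j\cY_{z_j}$. For $B=\prod_jB_j$, put $\sigma_B(z)=\prod_j\sigma_{B_j}(z_j)$. Index the vectors $\epsilon_w$ by $w\in G$, and the coordinates of $\K^{t^2}$ by $(z,p)\in G\times[t]$. Define
\[
\Theta_i(v\otimes\epsilon_w)_{z,p}=\langle y^{(i)}_{z,p,w},v\rangle,\qquad y^{(i)}_{z,p,w}\in\cY_z\otimes\cO,
\]
and let $\Lambda_B=\{\xi:\sigma_B(z)\xi_{z,p}\in\cO\text{ for all }z,p\}$.

The vectors in the statement lie in $\Lambda_B$. Their determinant in the natural basis of $\Lambda_B$ is an integer polynomial in the coordinates of the $y$'s, taken in bases of the $\cY_z$. It suffices to show that each such polynomial is nonzero modulo $2$. We can then choose the coordinates generically in $\F$ and lift them to $\cO$.

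Fix $B$ and pairs $(i_p,a_p)$, $p\in[t]$. Identify each $B_j$ with $\Z/3\Z$, and so $B$ with $G$. For $w\in G$, order $B_j$ by placing $a$ in position $a+w_j$, and take tensor products of the functionals found above. This gives $\eta^w_z\in\cY_z$ such that
\[
\bigl(\sigma_B(a+w)\langle\eta^w_{a+w},v_{a'}\rangle\bigr)_{a,a'\in B}
\]
is, modulo $2$, a Kronecker product of unitriangular matrices. It is therefore unitriangular in some ordering of $B$, and all its principal minors are odd.

Set $y^{(i)}_{z,p,w}=\eta^w_z$ if $i=i_p$ and $z=a_p+w$, and set it to zero otherwise. Match the row $(a_p+w,p)$ with the column $\Theta_{i_p}(v_{a_p}\otimes\epsilon_w)$. The $t^2\times t^2$ matrix becomes block diagonal, with blocks indexed by $(i,w)$. Each block is a principal submatrix of the matrix just displayed. So the determinant is odd.
\end{IEEEproof}

\begin{lemma}\label{lem:nonlinear}
Suppose that each block uses the Fano or the non-Fano template of order $\nu$, and that $\Delta=\lambda g^F+2$. Then there is an LRCC over $\F_2$ with
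\[
\frac{\bw}{\lambda\alpha}\le g+1+2DC(b+2M\kappa^\nu b).
\]
\end{lemma}
\begin{IEEEproof}
Put $s=\ell t^2$. Write each element of $\cO/2^N\cO$ as $\sum_{p<N}z_p2^p$, with digits $z_p$ from a fixed set of representatives of $\F$. This identifies a stripe of $N$ layers in $\F^s$ with an element of $(\cO/2^N\cO)^s$. Carries move only toward later digits. Hence an $\cO$-linear code is triangular over its reduction modulo $2$.

\emph{Local parities.} In a Fano block, use the local codes and downloads from the proof of Lemma~\ref{lem:upper} on each layer, for the realization $S_a=v_a\otimes\F^{\ell t}$. There we put $Y_x=\sum_{j\in x}X_j$ and let $\pi_j$ be the identity map.

In a non-Fano block, tensor the objects of Lemma~\ref{lem:lattice} with $\cO^\ell$. Put
\[
S_{(i,a)}=\Theta_i(v_a\otimes\K^t)\otimes\K^\ell,\qquad S_{(i,F)}=\sum_{a\in F}S_{(i,a)},\qquad S_{y_B}=\K^s .
\]
Each point has dimension $s/t$, and the bound \eqref{eq:small} holds for the normalized dimensions. Give the hub $y_B$ the lattice $\Lambda_{y_B}=\Lambda_B\otimes\cO^\ell$, and give every other $S_y$ any lattice $\Lambda_y$. After scaling by a common power of $2$, all these lattices lie in $\cO^s$. Fix surjections $\varphi_y:\cO^s\to\Lambda_y$.

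Consider an initial group with host $y$. Put $\psi_y=\varphi_y$, and choose a surjection $\psi_x:\cO^s\to S_x\cap\Lambda_y$ for each guest $x$. The quotient $\Lambda_y/(S_x\cap\Lambda_y)$ is torsion-free, so the image of $\psi_x$ in $\Lambda_y/2\Lambda_y$ has dimension $\dim S_x\ge s/t$. In a basis group, Lemma~\ref{lem:lattice} shows that the images for any $p\le t$ guests span dimension $ps/t$. Lemma~\ref{lem:local} therefore applies modulo $2$. Lift its functionals and linear forms to $\cO$, and use them modulo $2^N$ as the local parities.

For a node $j$ of this group that lies in the final group $x$, write $\psi_j=\psi_x$. The designated symbols cost $(\dim S_y)/s$ and reveal $\sum_{j\in\tau}\psi_jX_j$ modulo $2^N\cO^s$. The coordinator thus learns $\sum_j\psi_jX_j$ modulo $2^N\cO^s$, where $j$ runs over the block.

\emph{Final local parities.} Over $\K$, the maps $\psi_j$ and $\varphi_x$ have the same image. Hence $\psi_j=\varphi_x\theta_j$ for some $\theta_j\in\mathrm{GL}_s(\K)$. The map $\theta_j$ need not define a bijection modulo $2^N$, so we replace it by a nearby bijection.

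Write $\theta_j=O\,\mathrm{diag}(2^{\omega_1},\dots,2^{\omega_s})\,O'$ in Smith normal form, with $O,O'\in\mathrm{GL}_s(\cO)$. Let $\omega$ bound all the $|\omega_i|$, for all nodes, and take $N>2\omega$. Define the bijection $\pi_j$ of $(\cO/2^N\cO)^s$ by applying $O'$, then rotating the $N$ digits of coordinate $i$ cyclically upward by $\omega_i$ places, and then applying $O$.

Modulo $2^{N-\omega}\cO$, the difference between this rotation and multiplication by $2^{\omega_i}$ depends only on the $|\omega_i|$ digits that wrap around. Therefore $\pi_j(z)-\theta_jz$ takes at most $|\F|^{\omega s}$ values in $\K^s/2^{N-\omega}\cO^s$. Define
\[
Y_x=\sum_{j\in x}\pi_j(X_j)\pmod{2^N}.
\]
Summing over the block, we have
\[
\sum_x\varphi_xY_x-\sum_j\psi_jX_j\equiv\sum_x\sum_{j\in x}\varphi_x\bigl(\pi_j(X_j)-\theta_jX_j\bigr)\pmod{2^{N-\omega}\cO^s}.
\]
The number of values that the right side can take is bounded independently of $N$.

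Designate one hub $y$ in each block. The map $\varphi_y$ has nonzero determinant. So in a non-Fano block, the downloads and the other parities $Y_x$ confine $Y_y$ to a list whose size is bounded independently of $N$. In a Fano block, they determine $Y_y$.

\emph{Global parities.} Apply Lemma~\ref{lem:base} to the local codes reduced modulo $2$, with $\zeta$ the all-ones vector. Write $\pi(X)=(\pi_j(X_j))_j$. Let the final global parities be $\sum_lA_lP\pi(X^{(l)})$, computed over $\F$ layer by layer. In the variables $\pi_j(X_j)$, the final code is triangular over the final code of Lemma~\ref{lem:base}. Each $\pi_j$ is a bijection, so the final code is optimal-distance.

Let $\Phi(X)$ consist of the following, with sizes counted in stripes of one node.
\begin{enumerate}[(i)]
\item The $n-C$ parities $Y_x$ of the groups other than the designated hubs.
\item The position of each designated $Y_y$ in its list. For large $N$, these together have size at most $1$.
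\item The vectors $A_lP\pi(X)$ for all $l\in[\lambda]$, of total size $\lambda g^F$.
\end{enumerate}
The total is $n-C+1+\lambda g^F=g-r$. Lemma~\ref{lem:piggy} gives an optimal-distance initial code, and the coordinator can compute every final parity, for all data. With $Q=k$, the cost is at most $g+1+\sum_yd_y(\dim S_y)/s$. The bound follows from $d_y\le2D$ and \eqref{eq:small}. Since $|\F|$ is a power of $2$, all stored and downloaded data are bit strings.
\end{IEEEproof}

\begin{theorem}\label{thm:gap}
There is an absolute constant $c_0>0$ with the following property. For all $\lambda\ge2$ and $g^F\ge0$, there are infinitely many layouts $\cL$ with $\ell^F=1$ that have an LRCC over $\F_2$ with
\[
\frac{\bw}{\lambda\alpha}\le k^{-c_0}\,\glin(\cL).
\]
The same separation holds for the sum of the read and write costs. The rates of both codes tend to $1$ along this family.
\end{theorem}
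\begin{IEEEproof}
Put $M=\lceil\kappa^{-\nu}\rceil$, $\Delta=\lambda g^F+2$ and $C=\max\{12b,48\Delta\}$. Use the Fano template in half of the blocks and the non-Fano template in the other half. Since $M\kappa^\nu\ge1$ and $g+1\le D$, Lemma~\ref{lem:nonlinear} gives a code of normalized cost at most $7CDM\kappa^\nu b$.

Now take a linear LRCC over any finite field. Its characteristic is wrong for half of the blocks. In such a block, each $f=f_{c,i}$ is linear by Lemma~\ref{lem:T}. If the sets in all coordinates but the $j$-th are fixed, then $A_j\mapsto f(A_1\times\dots\times A_\nu)$ is a linear polymatroid on $E_1$. Applying \eqref{eq:wrong} in one coordinate at a time gives $\sum_{F\in\cF}f(F)\ge\sum_{B\in\cB}f(B)$. Hence
\[
\Psi_{c,i}(f)\ge\frac D4\sum_{B\in\cB}\bigl(f(B)+|1-f(B)|\bigr)\ge\frac{Db}4 .
\]
Lemma~\ref{lem:lower} now yields
\[
\glin(\cL)\ge\frac{CMDb}8-3DMb\Delta\ge\frac{CMDb}{16}.
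\]

The ratio of the two costs is at least $\kappa^{-\nu}/112$. By Remark~\ref{rem:stable}, the normalized write cost is $n+g^F/\lambda\le D$, so including it leaves a ratio of at least $\kappa^{-\nu}/128$.

For large $\nu$, we have $C=12b$. Then $n$ and $t$ are at most $e^{O(\nu)}$, with an absolute implied constant. The dimension $k$ is polynomial in $n$ and $t$, so the ratio is at least $k^{c_0}$ for an absolute $c_0>0$. Finally, $\ell/r=1/K$, $g/k$, $1/r^F$ and $g^F/k$ all tend to zero, so both rates tend to $1$.
\end{IEEEproof}

\begin{remark}
Use one template in all blocks, and apply Lemma~\ref{lem:upper} in place of Lemma~\ref{lem:nonlinear}. The same proof then shows that linear codes of characteristic $2$ are polynomially better than all linear codes of odd characteristic for some layouts, and polynomially worse for others.
\end{remark}

\section{Conclusion}\label{sec:concl}

We studied merges of optimal-distance LRCs whose initial and final local groups are prescribed. In this setting, linear codes can need polynomially more bandwidth than nonlinear codes, and the optimal bandwidth is undecidable. An exact theory of conversions that change locality must therefore restrict how the groups intersect, restrict the parameters, or leave the choice of groups to the designer.

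\paragraph*{Open Problems and Future Work}
Our layouts need $\ell$ and $r$ to grow, and we do not know whether either phenomenon occurs when they are bounded. It is also open whether nonlinear codes help when the designer chooses the groups, or when $r^F=r$ and $\ell^F=\ell$. We did not optimize $c_0$, and the largest possible exponent is unknown. Finally, Theorem~\ref{thm:undec} concerns exact equality, and leaves open whether $\gamma(\cL)$ can be computed to a given precision.

\end{document}
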